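# Exact Confidence Intervals from Bounded Unbiased Learned Scores via Recursive Sample Editing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study inference for a parameter that is the mean of a score fitted by an arbitrary learner on other blocks of the same i.i.d. sample. We introduce a randomized procedure that repeatedly deletes and inserts a few observations and refits the learner. For bounded, conditionally unbiased scores it yields a conditional likelihood free of all nuisance parameters. The resulting confidence interval (CI) has exact coverage with a Poisson sample size, for every learner and every cross-fitting scheme. With a fixed sample size it is conservative by at most a Poisson tail probability.

Our main result concerns length. Suppose no two blocks are each used to train the other's score. Given a root-$n$ accurate reference value, a large sample and enough refits, the CI is with probability $1-\epsilon$ at most $1+\epsilon$ times as long as the full-sample normal interval based on an upper bound for the score variance. No stability of the learner is needed, each score may be trained on nearly half of the data, and the error level may be a small negative power of $n$. Applications are given to randomized experiments and, asymptotically, to high-dimensional generalized linear models under sure screening.

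**Keywords:** Conditional inference; Cross-fitting; Exact confidence interval; Online estimation; Sample splitting.

## 1 Introduction

Sample splitting permits inference after an arbitrary learning step, but the training observations are lost for evaluation (Wasserman and Roeder, 2009). Combining several splits by worst-case inequalities is valid but conservative (Meinshausen et al., 2009). Cross-fitting recovers the full sample size when the fitted score converges or is stable (Chernozhukov et al., 2018; Bayle et al., 2020; Fava, 2025). Otherwise its limit can be non-normal (He and Yan, 2026). Fava (2026) restores normality under a locality condition. Guo and Shah (2025) calibrate multiple splits by subsampling, assuming that the split statistics have a joint limit law.

The online approach of Luedtke and van der Laan (2016) avoids such conditions. Each observation is evaluated by a score trained on its predecessors, so a martingale central limit theorem applies. Shi, Song, Lu and Li (2021), henceforth SSLL, developed this into recursive online-score estimation (ROSE) for high-dimensional generalized linear models (GLMs). Their CI uses the whole sample and does not require consistent model selection. However, some observations must come first. Their theory therefore needs variable screening to succeed on $s_n=o(n)$ observations. The subagging method of Shi, Lu and Song (2020) also trains on a vanishing fraction.

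For a fixed bounded score, Romano and Wolf (2000) and Austern and Mackey (2022) give CIs that are valid in finite samples and asymptotically efficient. Betting methods (Waudby-Smith and Ramdas, 2024) accommodate learned scores in finite samples, again through a martingale ordering.

This raises the question of how much of the ordering is needed. Suppose three blocks are placed on a circle, and each is evaluated by a score trained on its neighbor. The three statistics are uncorrelated, but their sum need not be normal. For example, let $Z_1,Z_2,Z_3$ be independent standard normal block sums and let $T_i=Z_i\,\mathrm{sign}(Z_{i-1})$, with indices modulo 3. The $T_i$ are pairwise independent standard normal variables, yet $T_1T_2T_3>0$ almost surely.

We prove two results.

1. **Validity needs no ordering.** For bounded unbiased scores, every cross-fitting scheme admits an exact one-parameter conditional likelihood (Theorem 2.1). An explicit error bound covers biased scores.
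2. **For efficiency it is enough to exclude cycles of length two.** Under this condition, with suitable tuning and a large sample, the CI is essentially no longer than if the blocks were independent Gaussian experiments (Theorem 3.1). The condition may also hold only approximately, which covers ordinary cross-fitting with a convergent learner.

Neither proof uses a central limit theorem. The second rests on a curvature inequality for the conditional likelihood, which holds even when the cross-fitted statistic is far from normal.

Several tools are borrowed. Hiding the data at a random position of a reversible chain is due to Besag and Clifford (1989). Reweighting one chain across parameter values follows Geyer and Thompson (1992) and Harrison (2012). Metropolis moves for point processes go back to Geyer and Møller (1994). Barber and Janson (2022) generate approximately exchangeable copies of the data in parametric models. We also use a variance bound of Kipnis and Varadhan (1986) and a single-crossing argument, in the spirit of the one-dimensional case of Caffarelli (2000). Our contributions are the nuisance-free editing move for learned scores and the curvature inequality.

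Section 2 presents the algorithm and its exactness. Section 3 studies efficiency. Section 4 contains the applications and Section 5 discusses limitations. Proofs are in the Appendix.

## 2 An exact conditional likelihood

### 2.1 Blocks and scores

Let $O_1,O_2,\ldots$ be i.i.d. with law $P$ on a Borel space, and write $Pf=\int f\,dP$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and put $z_\alpha=\Phi^{-1}(1-\alpha)$. The positive and negative parts of $g$ are $g^+$ and $g^-$.

Fix $m\ge2$ and $n_1,\ldots,n_m>0$. Block $x_i$ is an unordered collection of a Poisson$(n_i)$ number of observations. Thus $x_1,\ldots,x_m$ are independent Poisson processes with intensities $n_iP$. An independent component $x_0$ holds random seeds and any data used only for training. Let $\mathbb P$ be the law of $x=(x_0,\ldots,x_m)$. A learner that needs ordered data can use independent uniform labels attached to the observations.

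The *score* of block $i$ is a jointly measurable function $f_i=f_i(\cdot\,;x)$ that does not depend on $x_i$. It is *unbiased* for $\theta$ if $Pf_i=\theta$ almost surely.

We subtract from the target and the scores a *reference value* chosen independently of the data. From now on, $\theta$ is the target minus this value. In a test, the reference value is the null value. Section 3.3 explains how to choose it for a CI. We assume $|f_i|\le B$, truncating if necessary.

### 2.2 A recursive editing algorithm

Choose integers $\Lambda\ge3$ and $K\ge1$, and a step size $\delta>0$ such that

$$\gamma:=\delta B/\min_i n_i\le 1/4 .$$

We attach to the data a counter $w\in\{1,\ldots,\Lambda\}$. One *edit* of $(x,w)$ is performed as follows.

(i) Draw $(i,a)$ uniformly from $\{1,\ldots,m\}\times\{\pm1,\pm2\}$. Fit $f_i$ on the current data and put $g=a\delta f_i/n_i$.

(ii) Delete each point $o$ of $x_i$ independently with probability $g^-(o)$. Let $r$ be the retained points.

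(iii) Read a Poisson$(2\delta B)$ number of unused observations. Insert each such $o$ into block $i$ independently with probability $n_ig^+(o)/(2\delta B)$. Call the new data $x'$.

(iv) If $1\le w+a\le\Lambda$, move to $(x',w+a)$ with probability $\min(1,R)$, where

$$R=\prod_{o\in r}\frac{1-g^+(o)}{1-g^-(o)} .$$

In all other cases stay at $(x,w)$.

The likelihood ratio between a proposal and its reversal is $R\exp(a\delta Pf_i)$. It involves $P$ only through $Pf_i$, which equals $\theta$ for an unbiased score. Editing block $i$ may change all the other scores in an arbitrary way, but this has no effect on the ratio.

The full procedure has four steps.

**Step 1.** Draw $k_*$ uniformly from $\{0,\ldots,K\}$, $w_*$ uniformly from $\{1,\ldots,\Lambda\}$, and $\xi$ uniformly from $(0,1)$.

**Step 2.** Set $(x^{(k_*)},w_{k_*})=(x,w_*)$. From this state run $K-k_*$ edits to obtain the states with indices $k_*+1,\ldots,K$. From the same state run $k_*$ further edits, independently, to obtain those with indices $k_*-1,\ldots,0$.

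**Step 3.** Compute the continuous nondecreasing function

$$U(\vartheta)=\frac{\sum_{k=0}^K e^{\delta\vartheta w_k}\{1(w_k>w_*)+\xi\,1(w_k=w_*)\}}{\sum_{k=0}^K e^{\delta\vartheta w_k}} .$$

**Step 4.** Report the interval

$$\mathcal C=\{\vartheta:\alpha/2\le U(\vartheta)\le1-\alpha/2\}.\tag{1}$$

The $p$-value for testing $\theta=0$ against $\theta>0$ is $U(0)$.

We measure the bias of the scores by

$$\Delta=\max_i\mathrm E\min\{1,\,2\delta|Pf_i-\theta|\}.$$

This expectation is under $\mathbb P$. No assumption will be made about the learner on edited data.

**Theorem 2.1.** *If the scores are bounded by $B$ and unbiased for $\theta$, then*

$$\Pr\{k_*=k\mid (x^{(j)},w_j)_{j=0}^K\}=\frac{e^{\delta\theta w_k}}{\sum_{j=0}^K e^{\delta\theta w_j}} .\tag{2}$$

*Consequently $U(\theta)$ is uniform on $(0,1)$ and $\Pr(\theta\in\mathcal C)=1-\alpha$. For arbitrary scores bounded by $B$, the law of $U(\theta)$ is within $Ke^{\delta|\theta|\Lambda}\Delta$ of the uniform law in total variation.*

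When $\theta=0$, (2) says that $k_*$ is independent of the path. The randomized rank of any statistic among the $K+1$ data sets is then an exact $p$-value. This applies, for instance, to the usual cross-fitted statistic.

The procedure reads a Poisson number of observations with mean $\bar n=\sum_i n_i+2K\delta B$. If only $n>\bar n$ are available, report the whole line whenever they run out. This raises the coverage by at most $\exp\{-(n-\bar n)^2/(2n)\}$. Below, $\delta=O(\sqrt n)$ and the edits consume $o(n)$ observations.

## 3 Efficiency

### 3.1 Length and power

Let $v_1,\ldots,v_m>0$ be intended upper bounds for the second moments of the scores. Define

$$N=\sum_{i=1}^m\frac{n_i}{v_i},\qquad \omega_i=\frac{n_i}{v_iN},\qquad \Delta'=\max_i\Pr(Pf_i^2>v_i).$$

If the block averages were independent $N(\theta,v_i/n_i)$ variables, the normal interval would have length $2z_{\alpha/2}/\sqrt N$. This is our benchmark.

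Let $f_j^{(i)}$ be the score of block $j$ after block $i$ is replaced by an independent copy. Put

$$\zeta_{ij}=\mathrm E\min\{1,\,P(f_j-f_j^{(i)})^2/v_j\},\qquad \zeta=\max_{i\ne j}\min(\zeta_{ij},\zeta_{ji}).$$

If no two blocks are each used to train the other's score, then $\zeta=0$ for every learner. Finally, let

$$\eta=\delta/\sqrt N,\qquad \ell=\sqrt{\log(2/\alpha)},\qquad M=\Lambda\exp\{\eta\Lambda(\ell+\sqrt N|\theta|)\}.$$

We use two conditions involving a constant $C$.

**(C1)** $\eta\ell\le1/C$ and $\eta\Lambda\ge C\ell$.

**(C2)** $K^{-1}+\gamma+\zeta+K(\Delta+\Delta')\le M^{-C}$.

Condition (C1) asks for small steps and a wide range for the counter. To meet it, $N$ need only be known up to a constant factor.

Suppose $\eta\asymp1/\ell$, $\Lambda\asymp\ell^2$ and $\sqrt N|\theta|=O(\ell)$. Then $M$ is at most a power of $1/\alpha$. For fixed $\alpha$, (C2) eventually holds with a constant $K$ as soon as $\gamma,\zeta,\Delta,\Delta'\to0$, at any rate. If these four quantities decay polynomially in $n$, then $\alpha$ may be a small negative power of $n$.

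**Theorem 3.1.** *For every $\epsilon>0$ and $\omega_*>0$ there is a constant $C$ with the following property. Let the scores be bounded by $B$, let $\min_i\omega_i\ge\omega_*$ and $0<\alpha\le1/2$, and assume (C1) and (C2). Then*

$$\Pr\left\{\mathrm{length}(\mathcal C)\le(1+\epsilon)\frac{2z_{\alpha/2}}{\sqrt N}\right\}\ge1-\epsilon .\tag{3}$$

*If in addition $\theta\ge0$, then*

$$\Pr\{U(0)\le\alpha\}\ge\Phi\left(\frac{\sqrt N\theta}{1+\epsilon}-z_\alpha\right)-\epsilon .\tag{4}$$

The constant does not depend on $P$, the dimension or the learner. The algorithm does not use the weights $\omega_i$ or an estimated standard error.

We sketch the reason. Let $q(u)$ be proportional to the conditional probability that $w_*=u$ given the path. Let $\rho_i$ be the expected likelihood ratio of a unit edit of block $i$. Summed with suitable normalization over the visits to level $u$, $\rho_i$ gives approximately $q(u+1)$. If $f_j$ ignores block $i$, the same identity can be applied twice, and $\rho_i\rho_j$ gives $q(u+2)$. Only one of the two possible orders is needed for each pair. The Cauchy–Schwarz inequality for $\sum_i\omega_i\rho_i$ then yields, up to small errors,

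$$q(u+1)^2\le(1+\eta^2)\,q(u)\,q(u+2).$$

So $\log q$ is no more concave than the log-density of the benchmark Gaussian family. The exponential family generated by $q$ is therefore at least as informative.

### 3.2 Comparison of designs

*Online design.* Each score is trained on earlier blocks, so $\zeta=0$. The early scores use few observations.

*Cyclic design.* Let $m$ be odd and take equal blocks. Train $f_i$ on blocks $i-1,\ldots,i-(m-1)/2$, modulo $m$. Again $\zeta=0$, but every score now uses a fraction $(m-1)/(2m)$ of the data. With $v_i=v$ we have $N\approx n/v$. Thus, under the conditions of Theorem 3.1, a learner that needs $tn$ observations with $t<1/2$ costs asymptotically nothing in length. A single split, or an online method started at $tn$, retains only $(1-t)n/v$.

For $1/2\le t<1$, put a fraction slightly above $2t-1$ into $x_0$ and use a cyclic design on the rest. Then $N$ can be made close to $2(1-t)n/v$, twice the value for a single split.

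*Ordinary cross-fitting.* Each score is trained on all other blocks. Theorem 2.1 applies to every learner. If the scores converge in probability to a nonrandom function in $L^2(P)$, then $\zeta\to0$ for fixed $v_i$, and Theorem 3.1 applies as well.

### 3.3 Choosing the reference value

The reference value may come from a separate pilot sample. It can also be obtained from the same data, as follows.

Let $\mathcal C_0$ be any preliminary interval of length at most $d_0$ that misses the target with probability at most $\alpha_0$. Fix $\epsilon_0\in(0,1)$. Partition the line into cells of length $d_0/\epsilon_0$, with a uniformly random offset. For each cell that meets $\mathcal C_0$, run the algorithm at level $\alpha-\alpha_0$ with the midpoint as reference value. Keep the part of (1) lying in both the cell and $\mathcal C_0$. Let $\mathcal C^*$ be the union of these parts. At most two runs are needed, and they may use the same observations.

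The cell containing the target is independent of the data, so both theorems apply to its run, with $|\theta|\le d_0/(2\epsilon_0)$. The coverage of $\mathcal C^*$ is at least that of this run minus $\alpha_0$. With probability at least $1-\alpha_0-2\epsilon_0$, the interval $\mathcal C_0$ lies inside this cell. In that case $\mathcal C^*$ is a subinterval of this run's CI.

## 4 Applications

### 4.1 High-dimensional generalized linear models

Let $O=(X,Y)$ follow a GLM with conditional mean $b'(X^T\beta_0)$ and conditional variance $\phi_0b''(X^T\beta_0)$, where $b'''$ is continuous. The target is $\beta_{0,j_0}$, and the dimension may grow with $n$.

Put $\Sigma=\mathrm E\{b''(X^T\beta_0)XX^T\}$. For a set $S\ni j_0$, let $\sigma_S^{-2}=(\Sigma_{SS}^{-1})_{j_0j_0}$. Fix $t\in(0,1/2)$. From $\lfloor tn\rfloor$ observations, compute a selected set $S\ni j_0$, an estimate $\widetilde\beta$ and a symmetric estimate $\widehat\Sigma$.

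**(G1)** The quantities $\|X\|_\infty$, $|X^T\beta_0|$, the sub-Gaussian norm of $X$, and the conditional fourth moment of $Y-b'(X^T\beta_0)$ are uniformly bounded.

**(G2)** With probability tending to one, $S$ contains the support of $\beta_0$, $\lambda_{\min}(\Sigma_{SS})\ge\bar c$ and $\sigma_S\ge\sigma_*$. Here $\bar c$ and $\sigma_*$ are positive constants.

**(G3)** With probability tending to one, $\|\widetilde\beta-\beta_0\|_2\le r_n$, $\|\widetilde\beta-\beta_0\|_1\le1$ and $\|\widehat\Sigma_{SS}-\Sigma_{SS}\|_2\le r_n'$. Here $r_n'\to0$ and $\sqrt n\,r_n(r_n+r_n')\to0$.

These are the moment conditions and rates with which SSLL work; see their (A2\*)–(A6\*), (A.33), (A.87) and (A.88). The difference is in the screening requirement. They need summable failure probabilities over all sample sizes from $s_n=o(n)$ onward. Condition (G2) concerns the single size $\lfloor tn\rfloor$ and imposes no rate.

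We use the cyclic design with the one-step score

$$f(X,Y)=\widetilde\beta_{j_0}+e_{j_0}^T\widehat\Sigma_{SS}^{-1}X_S\{Y-b'(X_S^T\widetilde\beta_S)\}.\tag{5}$$

It is truncated at $B=n^{1/4}$ after the reference value is subtracted, and set to zero when undefined.

**Corollary 4.1.** *Assume (G1)–(G3), and fix $\alpha\in(0,1/2]$ and $\epsilon>0$. The tuning can be chosen, with $m$, $\Lambda$ and $K$ not depending on $n$, so that*

$$\liminf_n\Pr(\beta_{0,j_0}\in\mathcal C^*)\ge1-\alpha$$

*and, with probability at least $1-\epsilon$ for large $n$, $\mathcal C^*$ is an interval of length at most*

$$(1+\epsilon)\,\frac{2z_{\alpha/2}\,\phi_0^{1/2}}{\sqrt n\,\sigma_*}.$$

When $\sigma_S$ has the same deterministic limit for all selected models, this matches the ROSE length in equation (16) of SSLL up to a factor arbitrarily close to one. The models themselves need not converge. If screening first succeeds near $n/2$, the unrefined online interval in their equation (6) is longer by a factor close to $\sqrt2$, and their refinement is not covered by their theory. Our number of model selections also stays bounded as $n$ grows.

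### 4.2 Randomized experiments

Let $O=(X,D,Y)$ with $Y\in[0,1]$. The treatment $D\in\{0,1\}$ has a known propensity $\pi(X)$, bounded away from zero and one. For arbitrary fitted regressions $\hat\mu_0,\hat\mu_1$ with values in $[0,1]$, the score

$$f=\hat\mu_1(X)-\hat\mu_0(X)+\frac{D\{Y-\hat\mu_1(X)\}}{\pi(X)}-\frac{(1-D)\{Y-\hat\mu_0(X)\}}{1-\pi(X)}$$

is bounded and unbiased for the average treatment effect. Take $B$ large enough that no truncation occurs. Let $\mathcal C_0$ be Hoeffding's interval for the score with $\hat\mu_0=\hat\mu_1=0$.

**Corollary 4.2.** *The set $\mathcal C^*$ has coverage at least $1-\alpha$ in finite samples, for every learner, design and admissible tuning.*

*Suppose further that the blocks have equal expected size, that $m$ and $v>0$ are fixed, and that*

$$\chi_n:=n^{-1}+\zeta+\max_i\Pr\{\mathrm{Var}_P(f_i)>v\}\to0,$$

*where $\zeta$ is computed with $v_i=v$. Then for each $\epsilon>0$ there is $c>0$ such that the following holds for large $n$ and all $\alpha\in[\chi_n^c,1/2]$. With suitable tuning, $\mathcal C^*$ is with probability at least $1-\epsilon$ an interval of length at most $2(1+\epsilon)z_{\alpha/2}\sqrt{v/n}$.*

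If the regressions are $L^2$-consistent, ordinary cross-fitting satisfies this condition for every $v$ above the semiparametric variance bound. The CI is then nearly efficient, and it remains valid in finite samples if consistency fails. If $\chi_n$ decays polynomially, the corollary also covers Bonferroni intervals for a small power of $n$ outcomes.

## 5 Discussion

An online method removes every cycle from the pattern of data reuse. Our results show that, for bounded unbiased scores, exact inference can tolerate all cycles, and the information in the blocks still adds when only cycles of length two are removed.

Several limitations remain.

- The procedure is randomized. Its validity holds for every $K$, but the number of refits required by our efficiency proof grows rapidly as $\epsilon\to0$. We have not studied its numerical performance.
- The edits consume fresh observations, which restricts the efficiency guarantee to polynomially small $\alpha$.
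- In GLMs the score is only approximately unbiased. Coverage there is asymptotic and still requires sure screening.
- We make no optimality claim for training fractions above one half. We also do not cover scores that satisfy only $Pf_i\le\theta$.

## A Proofs

### A.1 Proof of Theorem 2.1

Write $\mathrm E_{i,a}$ for expectation when $x\sim\mathbb P$ and $(x',r)$ is generated by the proposal $(i,a)$. Put $L=R\exp(n_iPg)$. The following lemma is proved in Section A.5.

**Lemma A.1.** *For every nonnegative measurable $F$,*

$$\mathrm E_{i,a}\{L\,F(x,x',r)\}=\mathrm E_{i,-a}F(x',x,r).\tag{A.1}$$

*Moreover,*

$$\rho_{i,a}(x):=\mathrm E_{i,a}(L\mid x)=e^{n_iPg}\prod_{o\in x_i}\{1-g(o)\}.\tag{A.2}$$

*If $n_iPg^2\le1$ almost surely, the fourth moments of $L$ and $\rho_{i,a}$ are bounded by an absolute constant.*

Let $\tau=\delta\theta$. Define the *corrected chain* by replacing $R$ in the acceptance probability with

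$$Le^{-a\tau}=R\exp\{a\delta(Pf_i-\theta)\}.$$

Let $\mu(w)\propto e^{-\tau w}$ be a probability on $\{1,\ldots,\Lambda\}$.

Changing $a$ to $-a$ turns $L$ into $1/L$, as a function of $r$ and the other blocks. Hence (A.1) gives

$$
\begin{aligned}
\mu(w)\,\mathrm E_{i,a}\{\min(1,Le^{-a\tau})F(x,x')\}
&=\mathrm E_{i,a}\big[L\min\{\mu(w)/L,\ \mu(w+a)\}F(x,x')\big]\\
&=\mu(w+a)\,\mathrm E_{i,-a}\{\min(1,Le^{a\tau})F(x',x)\}.
\end{aligned}
$$

So for arbitrary bounded scores, the corrected chain is reversible with respect to $\mathbb P\otimes\mu$. Let $\mathbb S$ be its stationary law on paths indexed by $0,\ldots,K$.

The initial state $(x,w_*)$ has density $1/\{\Lambda\mu(w)\}$ with respect to $\mathbb P\otimes\mu$. By reversibility, given $k_*=k$ the corrected path has density

$$\frac1{\Lambda\mu(w_k)}\le e^{|\tau|\Lambda}\tag{A.3}$$

with respect to $\mathbb S$. Bayes' formula gives (2) for the corrected chain. Given the path, $U(\theta)$ is then a randomized probability integral transform of $w_*$, so it is uniform.

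Finally, couple the actual and corrected chains until their first disagreement. From a common state, their acceptance probabilities differ by at most $\min(1,2\delta|Pf_i-\theta|)$. By (A.3), the expectation of this quantity at any step of the corrected chain is at most $e^{|\tau|\Lambda}\Delta$. Summing over the $K$ edits proves the total variation bound. For unbiased scores $\Delta=0$, and the chains agree almost surely. ∎

### A.2 Proof of Theorem 3.1

For a function $H$ of the data and a level $u$, define

$$\langle H\rangle_u=\frac1{(K+1)\mu(u)}\sum_{k=0}^KH(x^{(k)})\,1(w_k=u),\qquad q(u)=\langle1\rangle_u .$$

This is a positive linear functional of $H$, and

$$\mathrm E_{\mathbb S}|\langle H\rangle_u|\le\mathrm E_{\mathbb P}|H|,\qquad \sum_uq(u)\ge1,\qquad \mu(u)\ge1/M .\tag{A.4}$$

Below, $C_1$ denotes constants that depend only on $\epsilon$ and $\omega_*$. Note that $m\le1/\omega_*$. We use three lemmas, proved in Sections A.6–A.8.

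**Lemma A.2.** *Fix $(i,a)$ and suppose $n_iPg^2\le1$ almost surely. If $H\in L^4(\mathbb P)$ does not depend on $x_i$, and $u,u+a\in\{1,\ldots,\Lambda\}$, then*

$$\mathrm E_{\mathbb S}\big|\langle H\rho_{i,a}\rangle_u-\langle H\rangle_{u+a}\big|\le C_1MK^{-1/2}\|H\|_4 .$$

For the next two lemmas fix $s>0$, $1<w<\Lambda$ and $\xi\in(0,1)$. Put $\psi(u)=1(u>w)+\xi1(u=w)$. For a nonzero nonnegative sequence $p$ on $\{1,\ldots,\Lambda\}$, let

$$V_p(\lambda)=\frac{\sum_u\psi(u)p(u)e^{\lambda u}}{\sum_up(u)e^{\lambda u}} .$$

Write $V$ for $V_p$ when $p(u)=\varphi\{s(u-w)\}$. It is an increasing bijection from $\mathbb R$ onto $(0,1)$.

**Lemma A.3.** *If $p>0$ and $p(u+1)^2\le e^{s^2}p(u)p(u+2)$ for $1\le u\le\Lambda-2$, then $V^{-1}\{V_p(\lambda)\}-\lambda$ is nondecreasing in $\lambda$.*

**Lemma A.4.** *For every $\epsilon>0$ there is $c_\epsilon$ with the following property. If $A\ge1$, $sA\le1/c_\epsilon$ and $s\min(w-1,\Lambda-w)\ge c_\epsilon A$, then*

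$$\Phi(y-\epsilon)\le V(sy)\le\Phi(y+\epsilon)\qquad\text{for all }|y|\le A .$$

It suffices to prove the theorem with absolute multiples of $\epsilon$ in (3) and (4), for $\epsilon\le1/4$. We take $C$ sufficiently large throughout. By (C1), $M\ge\max(2,\eta^{-1},e^{\ell^2})$. The proof has four steps.

**Step 1: reduction to a corrected chain.** Replace $f_i$ by $f_i1(Pf_i^2\le v_i)$, and consider the corrected chain for these scores. Couple it with the actual chain as in Section A.1, counting any use of a replaced score as a disagreement. The paths differ with probability at most $KM(\Delta+\Delta')\le\epsilon$.

We work with this corrected chain from now on. It satisfies (2) and (A.3). Its scores obey $Pf_i^2\le v_i$, so that

$$n_iPg^2\le4\eta^2/\omega_i\le1$$

for every proposal. They also obey

$$\mathrm E\,P(f_j-f_j^{(i)})^2/v_j\le4\zeta_{ij}+2\Delta',\tag{A.5}$$

where $\zeta_{ij}$ refers to the original scores.

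**Step 2: first and second moments along the path.** Write $\rho_i=\rho_{i,1}$. Let $\mathcal R$ denote any remainder with

$$\mathrm E_{\mathbb S}|\mathcal R|\le C_1\{MK^{-1/2}+(\zeta+\Delta')^{1/4}+\gamma/\eta\}.\tag{A.6}$$

Fix $u\le\Lambda-2$. Lemma A.2 with $H=1$ gives

$$\langle\rho_i\rangle_u=q(u+1)+\mathcal R,\qquad\langle\rho_{i,2}\rangle_u=q(u+2)+\mathcal R .\tag{A.7}$$

*Distinct blocks.* Take $i\ne j$, labeled so that $\zeta_{ij}\le\zeta$. Let $H$ be the conditional expectation of $\rho_j$ given everything except $x_i$. If $f_j$ ignores block $i$, then $H=\rho_j$.

In general, let $g=\delta f_j/n_j$ and $g'=\delta f_j^{(i)}/n_j$. Let $\rho_j'$ be the expression (A.2) on block $j$ with $g'$ in place of $g$. Integrating over $x_j$ gives $\mathrm E_{x_j}(\rho_j\rho_j')=\exp\{n_jP(gg')\}$. Therefore

$$\mathrm E_{x_j}(\rho_j-\rho_j')^2=e^{n_jPg^2}+e^{n_jP(g')^2}-2e^{n_jP(gg')}\le2e\{n_jP(g-g')^2\}^{1/2}.$$

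By Jensen's inequality and (A.5),

$$\|\rho_j-H\|_2\le\|\rho_j-\rho_j'\|_2\le C_1(\zeta+\Delta')^{1/4}.$$

Using (A.4) and Lemma A.2 alternately, we obtain

$$
\langle\rho_i\rho_j\rangle_u=\langle\rho_iH\rangle_u+\mathcal R=\langle H\rangle_{u+1}+\mathcal R=\langle\rho_j\rangle_{u+1}+\mathcal R=q(u+2)+\mathcal R .\tag{A.8}
$$

*A single block.* Let $g=\delta f_i/n_i$, so that $|g|\le\gamma$. By (A.2),

$$\rho_i^2=\rho_{i,2}\prod_{o\in x_i}\Big\{1+\frac{g(o)^2}{1-2g(o)}\Big\}\le\rho_{i,2}\exp\Big\{\frac{\sum_{o\in x_i}g(o)^2}{1-2\gamma}\Big\}.$$

Given the other blocks, $\sum_{o\in x_i}g(o)^2$ has mean at most $\eta^2/\omega_i$ and variance at most $\gamma^2\eta^2/\omega_i$. Let $\mathcal B$ be the event that this sum exceeds $(1+\epsilon)\eta^2/\omega_i$. By Chebyshev's inequality, $\mathbb P(\mathcal B)\le\gamma^2/(\epsilon\eta)^2$. Hence $\mathrm E(\rho_i^21_{\mathcal B})\le C_1\gamma/\eta$.

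Outside $\mathcal B$, the exponential factor is at most $1+(1+2\epsilon)\eta^2/\omega_i$, because $\gamma$ and $\eta$ are small. With (A.4) and (A.7), this gives

$$\langle\rho_i^2\rangle_u\le\{1+(1+2\epsilon)\eta^2/\omega_i\}\,q(u+2)+\mathcal R .\tag{A.9}$$

Set $\bar\rho=\sum_i\omega_i\rho_i$ and $c=1+(1+2\epsilon)\eta^2$. Since $\sum_i\omega_i=1$, equations (A.7)–(A.9) yield

$$\langle\bar\rho\rangle_u=q(u+1)+\mathcal R,\qquad\langle\bar\rho^2\rangle_u\le c\,q(u+2)+\mathcal R .\tag{A.10}$$

**Step 3: the curvature inequality.** Sum (A.6) over $u$, and pass from $\mathbb S$ to the law of the corrected procedure using (A.3). By (C2), the largest absolute remainder in (A.10) has expectation at most $C_1M^{2-C/4}$. Thus, with probability at least $1-\epsilon$, all these remainders are bounded by $e_*=M^{-C/5}$.

On this event, for every $t\ge0$,

$$0\le\langle(\bar\rho-t)^2\rangle_u\le c\,q(u+2)-2t\,q(u+1)+t^2q(u)+2e_*(1+t^2).$$

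Also,

$$c-2t+t^2\ge\frac{c-1}{c+1}(1+t^2)\ge\frac{\eta^2}3(1+t^2).$$

Hence the positive sequence $\tilde q=q+6e_*/\eta^2$ satisfies

$$c\,\tilde q(u+2)-2t\,\tilde q(u+1)+t^2\tilde q(u)\ge0 .$$

Minimize over $t$ and put $s=(1+\epsilon)\eta$, so that $c\le e^{s^2}$. We obtain

$$\tilde q(u+1)^2\le e^{s^2}\tilde q(u)\tilde q(u+2),\qquad1\le u\le\Lambda-2 .\tag{A.11}$$

**Step 4: length and power.** Put

$$A=1+\max(z_{\alpha/2},z_{\epsilon/2})\le C_1\ell,\qquad Z(y)=\Phi^{-1}\{U(\theta+y/\sqrt N)\}.$$

The function $Z$ is nondecreasing, and $Z(0)\sim N(0,1)$ by (2). Thus $|Z(0)|\le A-1$ with probability at least $1-\epsilon$. Since $w_*$ is uniform, (C1) implies that the hypotheses of Lemma A.4 hold for $w=w_*$ with probability at least $1-\epsilon$. We work on the intersection of these two events and that of Step 3.

By definition, $\Phi\{Z(y)\}=V_q(\eta y)$. Define $T(y)$ by $V\{sT(y)\}=V_{\tilde q}(\eta y)$. By (A.11) and Lemma A.3,

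$$T(y')-T(y)\ge\frac{y'-y}{1+\epsilon}\qquad\text{for }y'\ge y .\tag{A.12}$$

Since $\sum_uq(u)\ge1$, for $|y|\le5A$ we have

$$|V_q(\eta y)-V_{\tilde q}(\eta y)|\le6e_*\eta^{-2}\Lambda e^{5A\eta\Lambda}\le M^{C_1-C/5}\le\epsilon\,\varphi(A+1).$$

For such $y$, Lemma A.4 gives $|Z(y)-T(y)|\le2\epsilon$ when $|T(y)|\le A$. When $|T(y)|>A$, the same lemma and the monotonicity of $V$ give $|Z(y)|\ge A-2\epsilon>A-1$.

Let $\mathcal J=\{y:|Z(y)|\le A-1\}$. This is an interval containing zero. By (A.12), any $y\le y'$ in $\mathcal J\cap[-5A,5A]$ satisfy

$$y'-y\le(1+\epsilon)\{Z(y')-Z(y)+4\epsilon\}.\tag{A.13}$$

The right side is less than $5A$. So $\mathcal J$ contains neither $5A$ nor $-5A$, and (A.13) holds throughout $\mathcal J$.

The CI corresponds to $\{y:|Z(y)|\le z_{\alpha/2}\}\subset\mathcal J$. Its length is therefore at most $(1+\epsilon)(2z_{\alpha/2}+4\epsilon)/\sqrt N$. Since $z_{\alpha/2}\ge z_{1/4}>0$, this proves (3).

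For (4), put $h=\sqrt N\theta\ge0$. If $U(0)>\alpha$, then $-z_\alpha<Z(-h)\le Z(0)$, so $-h\in\mathcal J$. Inequality (A.13) gives

$$Z(0)\ge\frac h{1+\epsilon}-z_\alpha-4\epsilon .$$

This event has probability at most $\Phi\{z_\alpha-h/(1+\epsilon)\}+2\epsilon$. Adding the probabilities of the excluded events proves (4). ∎

### A.3 Proof of Corollary 4.1

Choose an odd $m$ with $(m-1)/(2m)>t$, and put $n_i=(n-n^{4/5})/m$. With probability tending to one, each training set has at least $\lfloor tn\rfloor$ points. Use that many, chosen by their labels.

Work on the events in (G2) and (G3). Put

$$\mathbf a=\widehat\Sigma_{SS}^{-1}e_{j_0},\qquad \mathbf d=\widetilde\beta_S-\beta_{0,S},\qquad \varepsilon=Y-b'(X^T\beta_0).$$

Then $\|\mathbf a\|_2=O(1)$, the variable $X_S^T\mathbf d$ is bounded, and $X^T\beta_0=X_S^T\beta_{0,S}$. Taylor's theorem and (G1) give, for the score (5),

$$Pf-\beta_{0,j_0}=\mathbf a^T(\widehat\Sigma_{SS}-\Sigma_{SS})\mathbf d+O(r_n^2)=o(n^{-1/2}).$$

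They also show that $f-\beta_{0,j_0}$ differs from $\mathbf a^TX_S\varepsilon$ by $O(r_n)$ in $L^4(P)$. Consequently,

$$P(f-\beta_{0,j_0})^2=\phi_0/\sigma_S^2+o(1),\qquad P(f-\beta_{0,j_0})^4=O(1).$$

The average of $f_1$ over block 1 thus has error $O_p(n^{-1/2})$. For any fixed $\alpha_0>0$ it gives, for large $n$, a preliminary interval with $d_0=O(n^{-1/2})$.

In the run for the true cell, $\theta=O(n^{-1/2})$. Truncation at $n^{1/4}$ changes the mean by $O(n^{-3/4})$ and does not increase the second moment. Take $v_i=(1+\epsilon_0)\phi_0/\sigma_*^2$. Choose $\delta$ as a small constant multiple of $\sqrt n$ and $\Lambda$ as a large constant, so that (C1) holds.

Then $M$ is bounded, $\zeta=0$, and $\gamma,\Delta,\Delta'\to0$ uniformly in the grid offset. Hence (C2) holds eventually for a large constant $K$. The edits read $O_p(n^{3/4})$ observations, so the sample is exhausted with probability tending to zero.

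Apply Theorems 2.1 and 3.1 at level $\alpha-\alpha_0$, together with Section 3.3. Taking $\alpha_0$, $\epsilon_0$ and the tolerance in Theorem 3.1 small enough completes the proof. ∎

### A.4 Proof of Corollary 4.2

Coverage follows from Theorem 2.1 with $\Delta=0$ and from Section 3.3.

For the length, take $\alpha_0=\epsilon_0\alpha$ with $\epsilon_0$ small. Uniformly in $\alpha\le1/2$,

$$d_0=O(\ell/\sqrt n),\qquad z_{(\alpha-\alpha_0)/2}\le\{1+O(\epsilon_0)\}z_{\alpha/2}.$$

Put $n_i=(n-n^{4/5})/m$ and $v_i=(1+\epsilon_0)v$. In the run for the true cell, $\theta^2=O(\log n/n)$. Since $Pf_i^2=\mathrm{Var}_P(f_i)+\theta^2$, we have $\Delta'\le\chi_n$ for large $n$.

Choose $\eta\asymp1/\ell$ and $\Lambda\asymp\ell^2$ to satisfy (C1). Then $M^C\le\alpha^{-C_2}$ for a constant $C_2$. Take $K=\lceil4\alpha^{-C_2}\rceil$.

We have $\gamma=O(n^{-1/2})$, $\zeta\le\chi_n$ and $\chi_n\ge1/n$. Therefore, for small enough $c$ and large $n$, the bound $\alpha\ge\chi_n^c$ implies both (C2) and $K\delta B=O(n^{3/4})$. Theorem 3.1 and Section 3.3 give the result. ∎

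### A.5 Proof of Lemma A.1

Condition on all components except $x_i$. This fixes $g$, and $|g|\le1/2$. Put $\nu=n_iP$.

The retained, deleted and inserted points are independent Poisson processes with intensities $(1-g^-)\nu$, $g^-\nu$ and $g^+\nu$. Under the proposal $(i,-a)$, the intensities are $(1-g^+)\nu$, $g^+\nu$ and $g^-\nu$.

Exchanging $x$ and $x'$ exchanges the deleted and inserted points. After this exchange, the two laws differ only in the retained process. Its likelihood ratio is

$$\prod_{o\in r}\frac{1-g^+(o)}{1-g^-(o)}\cdot\exp\{\nu(g^+-g^-)\}=L .$$

This proves (A.1).

Given $x$, each point $o\in x_i$ contributes to $R$ an independent factor with mean $\{1-g^+(o)\}+g^-(o)=1-g(o)$. This proves (A.2).

Finally, let $\varrho=(1-g^+)/(1-g^-)\in[1/2,2]$. The conditional fourth moment of $L$ is

$$\exp\int\{\varrho^4-1-4(\varrho-1)\}(1-g^-)\,d\nu .$$

The integrand is at most an absolute constant times $g^2$. The bound for $\rho_{i,a}$ follows from Jensen's inequality. ∎

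### A.6 Proof of Lemma A.2

Let $\mathsf T$ be the transition operator of the corrected chain. Write $(\cdot,\cdot)$ for the inner product of $L^2(\mathbb P\otimes\mu)$, and put $\mathcal E(F)=(F,(I-\mathsf T)F)$. The difference to be bounded is the average along the path of

$$G(x,w)=H(x)\left\{\frac{\rho_{i,a}(x)1(w=u)}{\mu(u)}-\frac{1(w=u+a)}{\mu(u+a)}\right\}.$$

Since $H(x')=H(x)$, equation (A.1) gives

$$(G,F)=\mathrm E_{i,a}\big[HL\{F(x,u)-F(x',u+a)\}\big].$$

Keeping one term of the Dirichlet form,

$$\mathcal E(F)\ge\frac{\mu(u)}{8m}\,\mathrm E_{i,a}\big[\min(1,Le^{-a\tau})\{F(x,u)-F(x',u+a)\}^2\big].$$

By the Cauchy–Schwarz inequality, $(G,F)^2\le\Gamma\,\mathcal E(F)$, where

$$\Gamma=\frac{8m}{\mu(u)}\,\mathrm E_{i,a}\{H^2(L^2+Le^{a\tau})\}\le C_1M^2\|H\|_4^2 .$$

We now apply the argument of Kipnis and Varadhan (1986). Let $\sigma_G$ be the spectral measure of $G$ for $\mathsf T$. Take $F=\{(1+\lambda)I-\mathsf T\}^{-1}G$ with $\lambda>0$. Then $\mathcal E(F)\le(G,F)$, so $(G,F)\le\Gamma$. Letting $\lambda\downarrow0$ gives

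$$\int(1-t)^{-1}\,d\sigma_G(t)\le\Gamma .$$

For $-1\le t<1$ we have $\sum_{k,l=0}^Kt^{|k-l|}\le4(K+1)/(1-t)$. Hence the second moment of the path average under $\mathbb S$ is at most $4\Gamma/(K+1)$. ∎

### A.7 Proof of Lemma A.3

Fix $\lambda$ and put $\lambda'=V^{-1}\{V_p(\lambda)\}$. Define probability vectors

$$p_1(u)\propto p(u)e^{\lambda u},\qquad p_2(u)\propto\varphi\{s(u-w)\}e^{\lambda'u}.$$

By the choice of $\lambda'$,

$$\sum_u\psi(p_1-p_2)=0=\sum_u(1-\psi)(p_1-p_2).\tag{A.14}$$

The hypothesis makes $p_1/p_2$ log-convex, and hence convex. If this ratio exceeded one at $w$, it would exceed one on an entire side of $w$, contradicting (A.14). So $\{u:p_1(u)\le p_2(u)\}$ is an integer interval $[u_1,u_2]$ containing $w$.

For $t\ge0$, checking the sign of each term gives

$$\sum_u\psi(p_1-p_2)(e^{tu}-e^{tu_2})\ge0,\qquad\sum_u(1-\psi)(p_1-p_2)(e^{tu}-e^{tu_1})\le0 .$$

By (A.14), the terms containing $e^{tu_1}$ and $e^{tu_2}$ sum to zero. Thus, after tilting by $e^{tu}$, the vector $p_1$ gives at least as much weight to $\psi$ as $p_2$ does, and at most as much to $1-\psi$. This says that $V_p(\lambda+t)\ge V(\lambda'+t)$, which is the claim. ∎

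### A.8 Proof of Lemma A.4

We have $V(sy)=S_+/(S_++S_-)$, where

$$S_+=s\sum_u\psi(u)\,\varphi\{s(u-w)-y\}$$

and $S_-$ is defined with $1-\psi$ in place of $\psi$. These are Riemann sums for $\Phi(y)$ and $\Phi(-y)$.

Fix $d>3$ and take $c_\epsilon\ge d$, so that the sums cover the range $|s(u-w)|\le dA$. There are three sources of error.

- The terms with $|s(u-w)|>dA$, and the corresponding tails of the integrals, total $O[\Phi\{-(d-2)A\}]$. Relative to $\Phi(-A)$, this tends to zero as $d\to\infty$, uniformly in $A\ge1$.
- On each remaining cell, the integrand varies by a factor of at most $\exp\{s(d+2)A\}$.
- The term $u=w$ is at most $s\varphi(y)=O(sA)\,\Phi(-|y|)$.

Choose $d$ large, and then $c_\epsilon$ large. Both relative errors become small enough that

$$\left|\log\frac{S_+}{S_-}-\log\frac{\Phi(y)}{\Phi(-y)}\right|\le\frac\epsilon2 .$$

The derivative of $\log\{\Phi(y)/\Phi(-y)\}$ is at least $\varphi(y)/\Phi(-|y|)\ge2\varphi(0)>1/2$. The claim follows. ∎
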